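\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tl}{\widetilde{\lambda}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of Prescribed-Time Convergence in Distributed Generalized Nash Equilibrium Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that share constraints may have to settle on an equilibrium by a fixed deadline. Mudrik, Kaminer, Kragelund, and Clark introduced a distributed controller for this task and analyzed its three coupled layers with a composite Lyapunov function. We give a simpler, self-contained proof of their convergence theorem. On a compact set the gradient terms are bounded, so the growing consensus gains drive the network error to zero whether or not the optimization makes progress. What remains is a gradient flow with a vanishing perturbation and a single critical point. The proof needs no composite Lyapunov function, Polyak-{\L}ojasiewicz inequality, Lipschitz gradient, or cross-term estimate, and it allows arbitrary initial network errors. Separately, we show that for affine constraints the sublevel sets need not be compact, contrary to a claim in the original paper, but that its conclusion of convergence from every initial state is still true.
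\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{G}{ames} with shared constraints arise whenever self-interested agents draw on a common resource. Their solution concept is the generalized Nash equilibrium (GNE), and the variational GNE (v-GNE) is the one at which all agents attach the same multipliers to the constraints~\cite{facchinei}. On a network, each agent must compute its part of this equilibrium from messages exchanged with its neighbors.

Consensus-based and operator-splitting methods reach Nash and generalized Nash equilibria asymptotically~\cite{ye,pavel}. Prescribed-time control instead meets a chosen deadline $T$, using gains that diverge as $t\to T$~\cite{song,wang}. Mudrik, Kaminer, Kragelund, and Clark~\cite{source} brought this approach to GNE seeking. Their controller runs a state observer, a gradient flow, and a dual consensus at once. Their main result~\cite[Thm.~5.1]{source} states that, for large enough consensus gains, all agents reach a smoothed v-GNE at time $T$.

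The proof in~\cite{source}, the only one we know of, treats the layers as a feedback loop. It bounds the effect of each error on the others and balances the resulting cross terms in one dissipation inequality. Compactness of the sublevel sets and regularity of the Jacobian are taken from the companion paper~\cite{olf}. General criteria for prescribed-time interconnections are developed in~\cite{krishnamurthy,zuo}.

This paper shows that the loop need not be analyzed. The consensus gains diverge faster than the optimization gain, so it is enough to bound the effect of the optimization on the network by a \emph{constant}. The network error then tends to zero by itself, and optimality follows by continuity.

The ideas we use have precedents. The closest is the blended-dynamics analysis of Lee and Shim~\cite[Thm.~2]{leeshim}, in which a large constant coupling gain brings a network close to an attractor of its averaged dynamics. Waiting out a short initial layer is standard in singular perturbation theory~\cite{khalil}, and passing to a limit equation as a perturbation dies out goes back to Markus~\cite{markus}. Our treatment of the smoothed optimality system follows the continuation arguments of Kanzow and Jiang~\cite{kanzowjiang}. The proof does not invoke any of these results.

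There are two contributions. The first is the new proof, which Table~\ref{tab:comparison} compares with the original. It consists of Lemma~\ref{lem:error}, Sec.~\ref{subsec:proof}, and Appendices~\ref{app:compact} and~\ref{app:zero}; the two appendices supply the facts that~\cite{source} imports from~\cite{olf}. The second concerns two claims that accompany the theorem in~\cite{source}, on affine constraints and on the decay rate. These are treated separately and are not used in the proof.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.15}
\footnotesize
\begin{tabular}{lcc}
\hline
\textbf{Ingredient} & \cite{source} & \textbf{This paper}\\
\hline
Composite Lyapunov function & used & not used\\
Polyak-{\L}ojasiewicz inequality & used & not used\\
Lipschitz gradient & used & not used\\
Cross terms to absorb & four & none\\
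Compactness and regularity & from \cite{olf} & proved\\
Initial network error & limited by $c^*$ & arbitrary\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:formulation} states the game and the assumptions. Section~\ref{sec:centralized} collects the centralized facts, and Sec.~\ref{sec:algorithm} recalls the controller and derives its error dynamics. Section~\ref{sec:analysis} proves the theorem, and Sec.~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:formulation}

There are $N$ agents on a graph with weights $a_{ik}\ge0$ and Laplacian $\cL$. Norms are Euclidean, and vector inequalities hold componentwise. Agent $i$ chooses $x_i\in\R^{n_i}$ to minimize $J_i(x)$, where $x=\col(x_1,\dots,x_N)\in\R^n$, subject to
\begin{equation}
Ax=b,\qquad g(x)\le0,
\label{eq:constraints}
\end{equation}
with $A\in\R^{m\times n}$ and $g:\R^n\to\R^p$. The assumptions are those of~\cite{source}.

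\begin{assumption}[Graph Connectivity]
\label{ass:graph}
The weights are symmetric and the graph is connected.
\end{assumption}

\begin{assumption}[Strong Monotonicity]
\label{ass:mono}
For some $m_F>0$, the map $F=\col(\nabla_{x_1}J_1,\dots,\nabla_{x_N}J_N)$ satisfies
\[
(x-\check x)^\top(F(x)-F(\check x))\ge m_F\|x-\check x\|^2\quad\text{for all }x,\check x.
\]
\end{assumption}

\begin{assumption}[Smoothness and Convexity]
\label{ass:smooth}
Each $J_i$ is $C^2$, each $g_j$ is $C^2$ and convex, and $A$ has full row rank.
\end{assumption}

\begin{assumption}[Slater's Condition]
\label{ass:slater}
Some $x^\circ$ satisfies $Ax^\circ=b$ and $g(x^\circ)<0$, and the set defined by~\eqref{eq:constraints} is bounded.
\end{assumption}

We use boundedness of the feasible set only in Proposition~\ref{prop:affine}.

\section{Centralized GNE Seeking}
\label{sec:centralized}

\subsection{Stationarity Mapping}

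Fix $\epsilon>0$. For $z=\col(x,\lambda,\mu)\in\R^{n+p+m}$, let
\[
\tl_j=\tfrac12\Bigl(\lambda_j+\sqrt{\lambda_j^2+\epsilon^2}\Bigr),\quad
R_j=\sqrt{\lambda_j^2+g_j(x)^2+\epsilon^2}.
\]
The stationarity vector $S=\col(S_1,S_2,S_3)$ of~\cite{source} is
\begin{equation}
\begin{aligned}
S_1(z)&=F(x)+\nabla g(x)^\top\tl+A^\top\mu,\\
S_2(z)&=Ax-b,\\
S_{3j}(z)&=R_j-\lambda_j+g_j(x),\qquad j=1,\dots,p.
\end{aligned}
\label{eq:S}
\end{equation}
The last block is the smoothed Fischer-Burmeister function~\cite{kanzow}, and $S=0$ is a smoothed form of the optimality conditions of the v-GNE. The map $S$ is $C^1$, and so is
\[
V(z)=\tfrac12\|S(z)\|^2.
\]

We record two elementary relations, writing $r=S(z)$. First, $\lambda_j+r_{3j}=R_j+g_j(x)$ and $r_{3j}-g_j(x)=R_j-\lambda_j$. Both are positive, and multiplying them gives
\begin{equation}
\begin{gathered}
\lambda_j+r_{3j}>0,\qquad r_{3j}-g_j(x)>0,\\
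(\lambda_j+r_{3j})(r_{3j}-g_j(x))=\tfrac12(r_{3j}^2+\epsilon^2).
\end{gathered}
\label{eq:shift}
\end{equation}
Such shift identities are familiar from non-interior continuation methods~\cite{hotta}. Second, since $\tl>0$ and each $g_j$ is convex, every $\check x$ with $A\check x=Ax$ satisfies
\begin{equation}
\tl^\top(g(x)-g(\check x))\le(x-\check x)^\top(r_1-F(x)).
\label{eq:convex}
\end{equation}

\subsection{Sublevel Sets and Critical Points}

Let $\Omega_c=\{z:V(z)\le c\}$ and
\begin{equation}
c^*=\sup\{c:\Omega_c\text{ is compact}\}.
\label{eq:cstar}
\end{equation}
Then $\Omega_c$ is compact for all $c<c^*$. In~\cite{source}, $c^*$ denotes some threshold with this property, and~\eqref{eq:cstar} is the largest one.

\begin{proposition}[Compactness]
\label{prop:compact}
Under Assumptions~\ref{ass:mono}--\ref{ass:slater}, there is $\beta>0$ such that
\[
\{z:\|S_1(z)\|\le B,\ \|S_2(z)\|\le\beta,\ \|S_3(z)\|\le\beta\}
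\]
is compact for every $B<\infty$. In particular, $c^*\ge\beta^2/2>0$.
\end{proposition}

\begin{lemma}[Unique Critical Point]
\label{lem:zero}
Under Assumptions~\ref{ass:mono}--\ref{ass:slater}, $\nabla S$ is nonsingular everywhere and $S$ has exactly one zero $z^*$. Hence $\nabla V=\nabla S^\top S$ vanishes only at $z^*$.
\end{lemma}

The proofs are in Appendices~\ref{app:compact} and~\ref{app:zero}.

\section{Distributed Control Architecture}
\label{sec:algorithm}

\subsection{Observer and Feedback Law}

Agent $i$ holds $z_i=\col(x_i,\nu_i)$, where $\nu_i=\col(\lambda_i,\mu_i)$ is its copy of the multipliers. It also holds an estimate $y_{ij}$ of each $z_j$, with $y_{ii}\equiv z_i$. The gains are
\begin{gather*}
\sigma(t)=\frac{\mu_c}{T-t},\qquad \mu_o(t)=\Bigl(\frac{T}{T-t}\Bigr)^{\gamma_c},\\
\xi(t)=k_o+c_o\mu_o(t),\qquad \kappa(t)=k_d\mu_o(t),
\end{gather*}
with $T,\mu_c,k_o,c_o,k_d>0$ and $\gamma_c>1$. The controller of~\cite{source} is
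\begin{subequations}
\label{eq:controller}
\begin{align}
\dot y_{ij}&=-\xi\sum_k a_{ik}(y_{ij}-y_{kj}),\qquad i\ne j,\\
\dot x_i&=-\sigma\nabla_{x_i}V(\hat z_i),\\
\dot\nu_i&=-\sigma\omega\nabla_\nu V(\hat z_i)-\kappa\sum_k a_{ik}(\nu_i-\nu_k).
\end{align}
\end{subequations}
Here $\nabla_\nu$ is the gradient in $(\lambda,\mu)$, and $\hat z_i\in\R^{n+p+m}$ is the point at which agent $i$ evaluates $V$. Its primal part collects the primal blocks of $y_{i1},\dots,y_{iN}$. Its dual part is either the average of their dual blocks or $\nu_i$. The weight $\omega$ is either $1$ or $N$. All results below hold for each of these choices.

\begin{remark}[Dual scaling]
In~\cite{source} the dual gradient is written $N\nabla_{\lambda_i}V(y_i)$, and likewise for $\mu_i$. Step~2 of the proof there evaluates $V$ at averaged multipliers, so the chain rule cancels $N$ and $\omega=1$. Step~3 evaluates it at the agent's own copy, which taken literally gives $\omega=N$. The form~\eqref{eq:controller} includes both. Remark~4.1 of~\cite{source} also describes cancelling $N$ in $S_1$ but not in $S_3$. That variant does not aggregate to the gradient of $V$, as those two steps require, so it is covered by neither that proof nor this one.
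\end{remark}

The right-hand side of~\eqref{eq:controller} is continuous, so solutions exist locally and can be continued while they stay in a compact set. With $C^2$ data, $\nabla V$ need not be Lipschitz. We therefore do not assume uniqueness, and our statements apply to every maximal solution.

\subsection{Error Coordinates and Closed-Loop Dynamics}

Let $\bar\nu=\frac1N\sum_i\nu_i$, and along the closed loop let $z=\col(x,\bar\nu)$. Stack the errors $e_{ij}=y_{ij}-z_j$ into $E$ and the disagreements $\delta_i=\nu_i-\bar\nu$ into $\delta$. With $w=(E,\delta)$, the pair $(z,w)$ is a linear system of coordinates for the network state. If $w=0$, then $\hat z_i=z$ for all $i$.

We rescale time by $s=\mu_c\ln\frac{T}{T-t}$, which maps $[0,T)$ onto $[0,\infty)$ and satisfies $ds=\sigma\,dt$. A prime denotes $d/ds$.

\begin{lemma}[Error Dynamics]
\label{lem:error}
Under Assumptions~\ref{ass:graph} and~\ref{ass:smooth}, there are a norm $\rho=\rho(w)$, continuous functions $f$ and $h$, and a constant $\alpha>0$, all independent of $c_o$ and $k_d$, such that
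\begin{align}
z'&=f(z,w),\qquad f(z,0)=-\Gamma\nabla V(z),\label{eq:slow}\\
\rho'&\le-k(s)\rho+h(z,w)\quad\text{for almost every }s,\label{eq:fast}
\end{align}
where $\Gamma=\diag(I_n,\omega I_{p+m})$ and
\begin{equation}
k(s)=\alpha\min\{c_o,k_d\}\,e^{(\gamma_c-1)s/\mu_c}.
\label{eq:k}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The consensus terms cancel in the average $\bar\nu$, which gives~\eqref{eq:slow}.

The form $u^\top\cL u=\frac12\sum_{i,k}a_{ik}(u_i-u_k)^2$ vanishes only on constant vectors. Hence there is $\theta>0$ such that $u^\top\cL u\ge\theta\|u\|^2$ whenever $u$ has a zero entry or zero sum. Now $e_{jj}=0$, $\sum_i\delta_i=0$, and
\[
\dot e_{ij}=-\xi\sum_k a_{ik}(e_{ij}-e_{kj})-\dot z_j,\qquad i\ne j.
\]
Let $v(z,w)$ stack the terms $\nabla_{x_i}V(\hat z_i)$ and $\omega\nabla_\nu V(\hat z_i)$ over all $i$. The norms $\|E\|$ and $\|\delta\|$ are locally Lipschitz in time. Taking inner products of $\dot E$ with $E$ and of $\dot\delta$ with $\delta$ gives, almost everywhere,
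\begin{align*}
\tfrac{d}{dt}\|E\|&\le-\theta\xi\|E\|+\sqrt N\bigl(\kappa\|\cL\|\|\delta\|+\sigma\|v\|\bigr),\\
\tfrac{d}{dt}\|\delta\|&\le-\theta\kappa\|\delta\|+\sigma\|v\|.
\end{align*}
(Where a norm vanishes and is differentiable, its derivative is zero, so the bound holds there too.) Set
\[
\chi=1+\sqrt N\|\cL\|/\theta,\qquad \rho=\|E\|+\chi\|\delta\|,
\]
and $h=(\sqrt N+\chi)\|v\|$. Then
\[
\dot\rho\le-\theta\xi\|E\|-\theta\kappa\|\delta\|+\sigma h
\le-\tfrac{\theta}{\chi}\min\{c_o,k_d\}\mu_o\rho+\sigma h.
\]
Dividing by $\sigma$ gives~\eqref{eq:fast} with $\alpha=\theta T/(\chi\mu_c)$.
\end{IEEEproof}

\section{Distributed Convergence Analysis}
\label{sec:analysis}

\subsection{Main Convergence Result}

\begin{theorem}[Prescribed-Time Convergence]
\label{thm:main}
Let Assumptions~\ref{ass:graph}--\ref{ass:slater} hold. Fix $T,\epsilon,\mu_c,k_o>0$, $\gamma_c>1$, $0\le c_0<c^*$, and $\rho_0\ge0$. There is a finite $k^*>0$ such that, for all $c_o>k^*$ and $k_d>k^*$, every maximal solution of~\eqref{eq:controller} with $V(z(0))\le c_0$ and $\rho(0)\le\rho_0$ exists on $[0,T)$ and has the following properties, with limits taken as $t\to T^-$:
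\begin{enumerate}
\item Consensus: $y_{ij}-z_j\to0$ for all $i,j$.
\item Optimality: $V(x,\bar\lambda,\bar\mu)\to0$.
\item Dual agreement: $\lambda_i-\lambda_j\to0$ and $\mu_i-\mu_j\to0$ for all agents $i,j$.
\item Boundedness: all $z_i$ and $y_{ij}$ are bounded on $[0,T)$.
\end{enumerate}
Moreover, for every agent $i$, $(x,\lambda_i,\mu_i)$ tends to the unique zero $z^*$ of $S$.
\end{theorem}

This contains~\cite[Thm.~5.1]{source}, with $c_o^*=k_d^*=k^*$. The hypothesis there is $W(0)<c^*$, where $W=V(z)+W_c+k_dW_\delta$ and $W_c$, $W_\delta$ are positive definite quadratic forms in $E$ and $\delta$. It implies $V(z(0))<c^*$, so we may take $c_0=V(z(0))$ and $\rho_0=\rho(0)$. As in the proof in~\cite{source}, the signals in item~4 are the states. The inputs are discussed after Proposition~\ref{prop:rate}.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{subsec:proof}

We derive two bounds on a compact set, show that the solution stays in this set, and then pass to the limit.

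\subsubsection*{Step 1: Two Bounds on a Compact Set}

Choose $c\in(c_0,c^*)$. The set
\[
K=\{(z,w):V(z)\le c,\ \rho(w)\le\rho_0+1\}
\]
is compact. Along solutions $V'=q(z,w)$, where $q=\nabla V^\top f$ is continuous. Let $M>0$ be an upper bound for $q$ and $h$ on $K$.

Let $a\in(0,c]$. By Lemma~\ref{lem:zero}, $q(z,0)=-\nabla V^\top\Gamma\nabla V$ is negative on the compact set $\{a\le V\le c\}$. Since $q$ is uniformly continuous on $K$, there is $\eta(a)\in(0,1)$ such that
\begin{equation}
V'\le-\eta(a)\quad\text{if }a\le V\le c\text{ and }\rho\le\eta(a).
\label{eq:descent}
\end{equation}
Neither $M$ nor $\eta$ depends on $c_o$ or $k_d$.

While the solution stays in $K$, \eqref{eq:fast} gives $\rho'\le-k(s_0)\rho+M$ for almost every $s\ge s_0$, because $k$ is increasing. Therefore
\begin{equation}
\rho(s)\le\rho(s_0)\,e^{-k(s_0)(s-s_0)}+\frac{M}{k(s_0)},\qquad s\ge s_0\ge0.
\label{eq:rho}
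\end{equation}

\subsubsection*{Step 2: Trajectory Confinement}

Put $s_1=(c-c_0)/M$. By~\eqref{eq:k}, we can choose $k^*$ so that $c_o,k_d>k^*$ implies
\begin{equation}
\rho_0\,e^{-k(0)s_1}+\frac{M}{k(0)}\le\eta(c).
\label{eq:gain}
\end{equation}
Suppose there is a first time $s$ at which $V=c$ or $\rho=\rho_0+1$. Up to that time the solution lies in $K$. By~\eqref{eq:rho} with $s_0=0$ and by~\eqref{eq:gain}, $\rho(s)\le\rho_0+\eta(c)<\rho_0+1$. So $V=c$ at time $s$, and $V'\le M$ forces $s\ge s_1$. The same two inequalities now give $\rho(s)\le\eta(c)$, and~\eqref{eq:descent} gives $V'(s)<0$. This is impossible, since $V<c$ on $[0,s)$.

The solution thus stays in $K$. It therefore exists for all $s\ge0$ and is bounded, which proves item~4.

\subsubsection*{Step 3: Convergence}

By~\eqref{eq:rho}, $\limsup_{s\to\infty}\rho(s)\le M/k(s_0)$ for every $s_0$. Since $\gamma_c>1$, we have $k(s_0)\to\infty$ as $s_0\to\infty$. Hence $\rho\to0$, which proves items~1 and~3.

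Fix $a\in(0,c]$. From some time on, $\rho\le\eta(a)$. By~\eqref{eq:descent}, $V$ then decreases at rate at least $\eta(a)$ whenever $V\ge a$, so it falls below $a$ and stays there. As $a$ is arbitrary, $V\to0$, which proves item~2.

Finally, $z$ is bounded and each of its limit points is a zero of $S$. By Lemma~\ref{lem:zero}, $z\to z^*$. Since $\delta\to0$, also $(x,\lambda_i,\mu_i)\to z^*$ for every $i$. \hfill$\blacksquare$

\subsection{Affine Constraints and Decay Rate}
\label{subsec:complements}

We now turn to the two accompanying claims. Proposition~3.1 of~\cite{source} asserts that every $\Omega_c$ is compact when $g(x)=Cx-d$ and $C$ has full row rank. This is false. Take $N=2$, $J_i=x_i^2/2$, the equality $x_1+x_2=1$, and $g(x)=-x$, so that all the assumptions hold. At $x=0$, $\lambda=(\tau,\tau)$, and $\mu=\tl_1$,
\[
S_1=0,\qquad S_2=-1,\qquad S_{3j}=\sqrt{\tau^2+\epsilon^2}-\tau.
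\]
Thus $V\to\frac12$ as $\tau\to\infty$, and $c^*\le\frac12$. The cause is that the constraint normals of a bounded polyhedron are positively dependent, as noted in a related setting in~\cite{liuhu}. The conclusion that~\cite{source} draws from its assertion is nevertheless true.

\begin{proposition}[Affine Constraints]
\label{prop:affine}
Let Assumptions~\ref{ass:graph}--\ref{ass:slater} hold with $g$ affine. For every initial state there is a finite $k^*$ such that the conclusions of Theorem~\ref{thm:main} hold for all $c_o,k_d>k^*$.
\end{proposition}

The argument in~\cite{source} also gives a power-law decay of $W$, which is not part of the theorem. Once convergence is known, an asymptotic rate follows from a local calculation.

\begin{proposition}[Decay Rate]
\label{prop:rate}
Let $\sigma_*>0$ be the least singular value of $\nabla S(z^*)$. For every $a\in(0,\sigma_*^2)$, the solutions in Theorem~\ref{thm:main} satisfy
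\[
\|S(z)\|+\rho=O\bigl((T-t)^{a\mu_c}\bigr).
\]
\end{proposition}

The proofs are in Appendices~\ref{app:affine} and~\ref{app:rate}. By Proposition~\ref{prop:rate}, $W=O((T-t)^{2a\mu_c})$, and the right-hand sides of~\eqref{eq:controller} are $O((T-t)^{a\mu_c-\gamma_c})$. The inputs are therefore bounded if $\mu_c\sigma_*^2>\gamma_c$.

Some condition on $\mu_c$ is needed for this, even when $N=1$. In that case $z'=-\nabla V$, so $\|S(z)\|\ge\|S(z(0))\|(1-t/T)^{B\mu_c}$ with $B=\max_{\Omega_{c_0}}\|\nabla S\|^2$. A bounded input would give $\|S(z)\|=O(T-t)$, which fails if $B\mu_c<1$ and $z(0)\ne z^*$.

\section{Conclusions}
\label{sec:conclusion}

The convergence theorem of~\cite{source} follows from three facts: the averaged state starts in a compact sublevel set of $V$, the function $V$ has one critical point, and the ratio of the consensus gains to the optimization gain starts large and tends to infinity. The large initial ratio confines the trajectory, and its divergence removes the network error. No quantitative estimate of the coupling between optimization and consensus is needed.

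For affine constraints the restriction on the initial state can be dropped. We have not determined whether it can be dropped for all convex constraints.

\appendices

\section{Proof of Proposition~\ref{prop:compact}}
\label{app:compact}

Given $z$, put $r=S(z)$ and $\check x=x^\circ+A^\top(AA^\top)^{-1}r_2$, so that $A\check x=Ax$. Since $g(x^\circ)<0$, by continuity there is $\beta>0$ such that $\|r_2\|,\|r_3\|\le\beta$ implies
\begin{equation}
r_{3j}-g_j(\check x)\ge\beta\quad\text{for all }j.
\label{eq:margin}
\end{equation}
Let $z$ range over the set in the proposition. Then $r$ and $\check x$ are bounded, and the constants implied below are uniform in $z$.

Let $\zeta_j=r_{3j}-g_j(x)>0$. A convex function has an affine minorant, so $\zeta_j=O(1+\|x\|)$. By~\eqref{eq:shift}, $\tl_j\le|\lambda_j|+\epsilon\le(\lambda_j+r_{3j})+\beta+\epsilon$, and hence
\[
\tl_j\zeta_j\le\tfrac12(\beta^2+\epsilon^2)+(\beta+\epsilon)\zeta_j=O(1+\|x\|).
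\]
By~\eqref{eq:margin}, the left side of~\eqref{eq:convex} is at least $\sum_j\tl_j(\beta-\zeta_j)$. By strong monotonicity, its right side is at most $-m_F\|x-\check x\|^2+(x-\check x)^\top(r_1-F(\check x))$. Together,
\[
m_F\|x\|^2+\beta\sum_j\tl_j\le O(1+\|x\|).
\]
So $x$ and $\tl$ are bounded. Then $-\beta<\lambda_j\le\tl_j$ bounds $\lambda$. The formula for $S_1$ bounds $A^\top\mu$, and hence $\mu$. The set is closed by continuity, so it is compact. For $B=\beta$ it contains $\Omega_{\beta^2/2}$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:zero}}
\label{app:zero}

\emph{Nonsingularity.} Differentiating~\eqref{eq:S} gives
\begin{equation}
\nabla S=\begin{pmatrix}H&\nabla g^\top D&A^\top\\ A&0&0\\ Q\nabla g&-P&0\end{pmatrix},
\label{eq:jacobian}
\end{equation}
where $H=\nabla F+\sum_j\tl_j\nabla^2g_j$ satisfies $u^\top Hu\ge m_F\|u\|^2$, and $D,P,Q$ are diagonal with positive entries
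\[
D_j=\frac{d\tl_j}{d\lambda_j},\qquad P_j=1-\frac{\lambda_j}{R_j},\qquad Q_j=1+\frac{g_j}{R_j}.
\]
Let $\col(u_1,u_2,u_3)$ be a null vector. The last two block rows give $Au_1=0$ and $\nabla g\,u_1=Q^{-1}Pu_2$. Multiplying the first by $u_1^\top$ then gives
\[
u_1^\top Hu_1+u_2^\top PQ^{-1}Du_2=0.
\]
Thus $u_1=0$ and $u_2=0$. Then $A^\top u_3=0$, so $u_3=0$.

\emph{Existence.} Consider the set of $r_1\in\R^n$ for which $\col(r_1,0,0)$ is a value of $S$. It is nonempty, because $S_2$ and $S_3$ vanish when $x=x^\circ$ and $\lambda_j=-\epsilon^2/(2g_j(x^\circ))$. It is open by the inverse function theorem and closed by Proposition~\ref{prop:compact}. Hence it is all of $\R^n$, and it contains $0$.

\emph{Uniqueness.} At a zero of $S$, \eqref{eq:shift} gives $\lambda_j>0$ and $g_j(x)=-\epsilon^2/(2\lambda_j)$. So $g_j(x)$ and $\tl_j$ are both strictly increasing functions of $\lambda_j$. For two zeros $z^a$ and $z^b$, adding the two instances of~\eqref{eq:convex} therefore gives
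\[
0\le(\tl^a-\tl^b)^\top(g(x^a)-g(x^b))\le-m_F\|x^a-x^b\|^2.
\]
Thus $x^a=x^b$, and so $\lambda^a=\lambda^b$. Finally $A^\top(\mu^a-\mu^b)=0$ gives $\mu^a=\mu^b$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:affine}}
\label{app:affine}

We use the converse Lyapunov theorem for continuous vector fields~\cite{kurzweil,cls}. It states that if $z^*$ is a stable equilibrium of $z'=f_0(z)$, with $f_0$ continuous, and every maximal solution exists for all $s\ge0$ and tends to $z^*$, then there is a smooth $U\ge0$ with compact sublevel sets that vanishes only at $z^*$ and satisfies $\nabla U^\top f_0<0$ elsewhere.

Take $f_0=-\Gamma\nabla V$. Given such a $U$, Sec.~\ref{subsec:proof} applies with $U$ in place of $V$, with $q=\nabla U^\top f$, and with any $c>c_0=U(z(0))$. It gives boundedness, $\rho\to0$, and $z\to z^*$, which is the claim.

The equilibrium $z^*$ is stable for $f_0$, because the sets $\Omega_c$ with $0<c<c^*$ are forward invariant compact neighborhoods that shrink to $z^*$. It remains to show that every solution of $z'=-\Gamma\nabla V$ is global and satisfies $r=S(z)\to0$. Write $g(x)=Cx-d$. By~\eqref{eq:jacobian},
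\begin{equation}
\begin{gathered}
\nabla_xV=\nabla F^\top r_1+A^\top r_2+C^\top Qr_3,\\
\nabla_\lambda V=DCr_1-Pr_3,\qquad \nabla_\mu V=Ar_1.
\end{gathered}
\label{eq:gradients}
\end{equation}

\emph{The gradient tends to zero.} Since $V$ is nonincreasing, $r$ is bounded. We have $Ax-b=r_2$ and, by~\eqref{eq:shift}, $Cx-d<r_3$. If $x$ were unbounded, a limit point of $x/\|x\|$ would be a unit vector $u$ with $Au=0$ and $Cu\le0$, contradicting the boundedness of the feasible set. So $x$ is bounded. Also $\lambda>-r_3$, so $D^{-1}$ is bounded.

It follows that $\nabla S$ and $z'$ are bounded, and the solution is global. The matrices $D,P,Q$ are Lipschitz in $z$, and $\nabla F$ is uniformly continuous on bounded sets, so $\nabla V(z(s))$ is uniformly continuous in $s$. It is square integrable because $V'\le-\|\nabla V\|^2$. By Barbalat's lemma~\cite{khalil}, it tends to zero. By~\eqref{eq:gradients},
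\begin{multline*}
r_1^\top\nabla_xV-r_2^\top\nabla_\mu V-r_3^\top QD^{-1}\nabla_\lambda V\\
=r_1^\top\nabla F\,r_1+r_3^\top QD^{-1}Pr_3\ge m_F\|r_1\|^2.
\end{multline*}
Hence $r_1\to0$, and then $Pr_3\to0$ and $A^\top r_2+C^\top Qr_3\to0$.

\emph{The residual converges.} Any sequence of times tending to infinity has a subsequence along which $x\to\hat x$, $r\to\hat r$, and each $\lambda_j$ converges in $(-\infty,+\infty]$. Let $I=\{j:\lambda_j\to+\infty\}$. For $j\notin I$, $P_j$ has a positive limit, so $\hat r_{3j}=0$. For $j\in I$, $Q_j\to1$ and $\hat r_{3j}=g_j(\hat x)$. Moreover $\hat r_1=0$, $\hat r_2=A\hat x-b$, and
\begin{equation}
A^\top\hat r_2+C^\top\hat r_3=0.
\label{eq:normal}
\end{equation}
These are the normal equations of the least-squares problem $Ax=b$, $g_j(x)=0$ for $j\in I$, whose residual is unique. Thus $I$ determines $\hat r$. The bounded continuous curve $r(s)$ has only finitely many limit points, so it converges.

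\emph{The limit is zero.} Fix one subsequence as above. Let $\psi(\lambda_j)$ be an antiderivative of $1/D_j$, and set
\[
\ell=\hat r_2^\top\mu+\sum_j\hat r_{3j}\,\psi(\lambda_j).
\]
By~\eqref{eq:gradients} and~\eqref{eq:normal}, $\ell'=\omega\sum_j(P_j/D_j)\,\hat r_{3j}r_{3j}$. This is nonnegative for large $s$ because $r\to\hat r$, so $\ell$ is bounded below.

On the other hand, $1/D_j-D_j=O(\lambda_j^{-2})$ as $\lambda_j\to+\infty$, so $\psi(\lambda_j)-\tl_j$ is bounded along the solution. Along the subsequence, the terms with $j\notin I$ are bounded, and so
\begin{align*}
\ell&=(A\hat x-b)^\top\mu+g(\hat x)^\top\tl+O(1)\\
&=(\hat x-x^\circ)^\top(r_1-F(x))+g(x^\circ)^\top\tl+O(1)\\
&=g(x^\circ)^\top\tl+O(1).
\end{align*}
Since $g(x^\circ)<0$, this tends to $-\infty$ unless $I$ is empty. Therefore $I$ is empty and $\hat r_3=0$, and~\eqref{eq:normal} gives $\hat r_2=0$. \hfill$\blacksquare$

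\section{Proof of Proposition~\ref{prop:rate}}
\label{app:rate}

Let $\varphi=\|S(z)\|$. We know that $z\to z^*$, $\rho\to0$, and $\hat z_i-z=O(\rho)$. Since $S$ is $C^1$ and $\nabla V=\nabla S^\top S$,
\[
\nabla V(\hat z_i)=\nabla V(z)+o(\varphi)+O(\rho).
\]
As $\Gamma\succeq I$, the definitions of $f$ and $h$ in Lemma~\ref{lem:error} give a constant $B$ such that, for almost every large $s$,
\[
\varphi'\le-(\sigma_*^2-o(1))\varphi+B\rho,\qquad
\rho'\le-k\rho+B(\varphi+\rho).
\]
Choose $\tau>0$ with $B\tau<\sigma_*^2-a$. Since $k\to\infty$, we get $(\varphi+\tau\rho)'\le-a(\varphi+\tau\rho)$ for almost every large $s$. The claim follows from $e^{-as}=(1-t/T)^{a\mu_c}$. \hfill$\blacksquare$

\end{document}
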